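# Auto-Tuning the Boundaries in Coarse Ranking: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study coarse ranking in which the learner chooses the cluster boundaries, subject to constraints set by the user. The learner competes with an oracle that knows which admissible boundaries are cheapest to certify. If each boundary may lie anywhere in a window of $w$ ranks, we show that a factor $w^{1/3}$ over the oracle's high-probability sample complexity is necessary and, up to logarithms, sufficient. This holds for any number of clusters and any error probability $\delta\le0.1$. For the expected number of samples the factor is $1+(w/\log(1/\delta))^{1/3}$. Our algorithm, ScanRank, accepts arbitrary constraints. For every constraint we place the optimal factor between $m+w^{1/3}$ and $m^{2/3}w^{1/3}$, where $w$ and $m$ are two explicit combinatorial parameters, and we show that both ends are attained up to logarithms.

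## 1 Introduction

We consider the problem of dividing $K$ items into ordered clusters from noisy observations of their means, when the cluster sizes are flexible. Katariya et al. (2018) studied this problem with the sizes fixed in advance, for applications such as grading street images by perceived safety. A fixed boundary can fall between two nearly tied items, and then the sample complexity is arbitrarily large. Yet a user who asks for five grades rarely needs each to contain exactly a fifth of the images. Katariya et al. therefore closed by asking for an algorithm that moves the boundaries to wide gaps while respecting the user's constraints.

We model a constraint as an arbitrary family $\mathcal F$ of admissible boundary sets. Certifying the clusters of a given set $\kappa$ takes about $H_\kappa\log(1/\delta)$ samples, where $H_\kappa$ sums the inverse squared distances of the items to the nearest boundary. An oracle that knows the best choice pays $H^*\log(1/\delta)$, where $H^*=\min_{\kappa\in\mathcal F}H_\kappa$. The *price of auto-tuning* is the smallest factor over this cost that one algorithm can guarantee on all instances, ignoring powers of $\log H^*$.

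For one boundary in a window of $w$ ranks, trying all candidates in parallel gives price $w$. The asymptotic theory of pure exploration suggests price $1$. The correct answer is $w^{1/3}$.

We make four contributions. First, we give an algorithm, ScanRank, for arbitrary $\mathcal F$ (Section 5). Second, we bound its sample complexity in terms of the minimal sets of ranks that no admissible choice can avoid (Section 6.2). Third, we prove a lower bound for every $\mathcal F$, which matches whenever those sets consist of boundedly many intervals (Section 6.3). This covers windows, caps on cluster sizes, and a fixed number of nearly balanced clusters (Section 7). Fourth, for more fragmented constraints we show that neither bound can be improved as a function of our parameters (Section 6.4).

### 1.1 Ranking using Pairwise Comparisons

Comparing an item with a uniformly random opponent yields a Bernoulli sample whose mean is the item's Borda score (Jamieson et al., 2015). Our upper bounds therefore apply to ranking by Borda scores, with no assumption on the comparison probabilities. Our main lower bound also holds with comparisons, even if the learner chooses both items and knows that the Bradley–Terry–Luce (BTL) model holds.

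## 2 Related Work

### 2.1 Ranking into Clusters

Heckel et al. (2019) and Katariya et al. (2018) give nearly matching bounds for fixed boundaries, and Karpov and Zhang (2020) treat the batched version. Heckel et al. (2018) allow a few misclassified items. We require every item to be classified correctly, and relax the cluster sizes.

The closest follow-up to the auto-tuning question is the MaxGap bandit of Katariya, Tripathy and Nowak (2019), extended to several clusters by Chandran et al. (2025). There the learner must identify the widest gap, and there are no constraints on sizes. That task is expensive when two gaps have nearly equal widths, even if both are easy to certify. In our problem either gap is acceptable.

### 2.2 Relation to Bandits

For best-arm and top-$k$ identification, a single algorithm is optimal on every instance up to logarithmic factors or better (L. Chen et al., 2017; Aronow et al., 2026; Yao et al., 2026). Our lower bound shows that this fails by a polynomial factor once $k$ is flexible. X. Chen et al. (2017) found a polynomial competitive ratio in a different ranking problem, with passively collected comparisons.

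Our problem has several correct answers. For such problems, Degenne and Koolen (2019) attain the expected cost of the easiest answer, with the exact constant, as $\delta\to0$ on a fixed instance. Poiani et al. (2025) analyze their algorithm at finite $\delta$. These works do not determine the optimal cost of finding an easy answer, which is our subject.

We borrow three ideas. Looking at random subsets of arms appears in Katz-Samuels and Jamieson (2020), among others. Investing in all elements of an unsatisfied covering constraint goes back to Bar-Yehuda and Even (1981). Minimal certificates govern competitive ratios in the priced information model (Charikar et al., 2002; Cicalese and Laber, 2008). In that model the ratio is linear in the certificate size. The cube root arises here because one sample is informative about many neighboring boundaries.

## 3 Motivation

This section is informal. Suppose that a window contains $w$ items whose means are equally spaced with gap $\Delta$. Any boundary then costs about $\Delta^{-2}$ samples. Now push $v$ consecutive items aside to open a hole of width about $v\Delta$. The oracle places its boundary in the hole and pays about $\Delta^{-2}/v$.

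A learner has two options. It can ignore the hole and pay $v$ times the oracle's cost. Or it can look for the hole by measuring about $w/v$ random items to accuracy $v\Delta$, which is $w/v^2$ times the oracle's cost. The options are equally bad at $v=w^{1/3}$.

The algorithm combines them. It subsamples to find a region with at most about $w^{1/3}$ items nearby, and then certifies a boundary in that region. It need not find the oracle's boundary. The remaining difficulties are that the constraint concerns ranks while the measurements concern means, and that the choices of different boundaries may be coupled.

## 4 Setting

There are $K\ge2$ Bernoulli arms with unknown means $p_a$. The *position* of arm $a$ is
$$x_a=\tfrac2\pi\arcsin\sqrt{p_a}\in[0,1].$$
We estimate a position by applying the same map to an empirical mean. Write $x_{(1)}\ge\dots\ge x_{(K)}$ for the sorted positions.

A *constraint* is a nonempty family $\mathcal F$ of nonempty subsets of $[K-1]$. After $\tau$ adaptively chosen samples, an algorithm returns some $\kappa\in\mathcal F$ and sets of arms $(T_k)_{k\in\kappa}$ with $|T_k|=k$. The output is correct if the sets are nested and no arm outside $T_k$ has a larger mean than an arm in $T_k$. The clusters are the successive differences of these sets. An algorithm is *$\delta$-PAC* if, on every instance, it stops with an incorrect output with probability at most $\delta$.

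**The oracle.** Let $\theta_k=(x_{(k)}+x_{(k+1)})/2$ and define
$$\Delta_\kappa(a)=\min_{k\in\kappa}|x_a-\theta_k|,\qquad H_\kappa=\sum_{a}\Delta_\kappa(a)^{-2},\qquad H^*=\min_{\kappa\in\mathcal F}H_\kappa. \tag{1}$$
Note that $H^*\ge\max(K,8)$. Up to constant factors, $H_\kappa$ is $K$ plus the Chernoff-information complexity of Katariya et al. (2018) at zero tolerance (Section 9.5).

**Blockers.** A *blocker* is an inclusion-minimal set $S\subseteq[K-1]$ that meets every $\kappa\in\mathcal F$. Two facts follow from the definition.

- **(B1)** A set of ranks that contains no member of $\mathcal F$ is disjoint from some blocker.
- **(B2)** If $S$ is a blocker and $k\in S$, then $\kappa\cap S=\{k\}$ for some $\kappa\in\mathcal F$.

A *run* of $S$ is a maximal interval of consecutive integers in $S$. Our two parameters are
$$w=\max_S|S|,\qquad m=\max_S\,(\text{number of runs of }S),$$
with both maxima over blockers. If each boundary has its own window and the windows are disjoint, then the blockers are the windows. In that case $m=1$, and $w$ is the largest window length.

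Besides $\delta$, we use a parameter $\gamma$ for the probability of exceeding a sample bound. Throughout,
$$0<\delta\le\gamma\le0.1,\qquad \ell=\log(1/\delta),\qquad \lambda=\log(1/\gamma).$$
The constants $C,c_0,c_1>0$ and those in $O(\cdot)$ and $\asymp$ are universal.

## 5 Algorithm

**Readings.** For each arm $a$ and integer $j\ge1$, reserve a batch of $N_j=4^j\lceil\ell+\log K+j\rceil$ samples, with position estimate $\hat x_{a,j}$. To *read $a$ at accuracy $s$* is to compute $\hat x_{a,j}$ for the least $j\ge1$ with $2^{-j}\le s$. Samples are drawn when first needed and then stored. A procedure is charged for every sample it inspects, new or stored.

**Cells.** A *cell* of depth $j\ge0$ is a closed dyadic interval $D\subseteq[0,1]$ of length $|D|=2^{-j}$. Each cell has a set $U_D$ of arms judged to lie above it and a set $A_D$ of undecided arms. The root has $U_D=\varnothing$ and $A_D=[K]$.

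For a child $D'$ of $D$, start with $U_{D'}=U_D$ and read every $a\in A_D$ at accuracy $|D'|$.

- If the reading is at least $\max D'+|D'|$, add $a$ to $U_{D'}$.
- If it is at most $\min D'-|D'|$, discard $a$.
- Otherwise put $a$ in $A_{D'}$.

The job $\mathrm{Split}(D)$ applies this rule to both children, at cost $|A_D|N_{j+1}$. The possible ranks of a boundary in $D$ are
$$R_D=\{|U_D|,\dots,|U_D|+|A_D|\}.$$
A cell *straddles* an interval of ranks $I$ if $R_D$ meets $I$ but is not contained in it.

**Searching a cell.** For a cell $E$, let $f_E(y)=(1+\operatorname{dist}(y,E)/|E|)^{-2}$. Summing $f_E$ over positions gives a soft count of the arms near $E$. Set
$$V_D=\max\{1,(|A_D|\lambda/\ell)^{1/3}\}.$$

> **Algorithm 1: Search$(D)$**, for a cell $D$ of depth $j$
>
> 0. If $A_D=\varnothing$, return $U_D$.
> 1. **Scan.** For $i=j,j+1,\dots$:
>    - Draw $M_i=\lceil(\lambda+2i+2)|A_D|/V_D\rceil$ arms uniformly from $A_D$, with replacement.
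>    - Estimate the position of each draw from $4^i$ fresh samples, obtaining $y_1,\dots,y_{M_i}$.
>    - A cell $E\subseteq D$ of depth $i$ *passes* if $\frac{|A_D|}{M_i}\sum_s f_E(y_s)\le8V_D$. If some $E$ passes, choose one and end the scan.
> 2. **Descend.** Compute $(U_E,A_E)$ by applying the splitting rule along the path from $D$ to $E$.
> 3. **Bisect.** Set $(G,T,B)=(E,U_E,A_E)$. Let $u_0\ge0$ be the least integer with $|B|<2^{u_0}$. For $u=u_0,\dots,1$:
>    - Let $g$ be the midpoint of $G$ and let $\rho=2^{-u/4}|G|/24$.
>    - Read the arms of $B$ at accuracy $\rho$. Let $B^+$ be those with readings above $g$, and $B^-$ the rest.
>    - If $|B^+|\le|B^-|$, set $B\gets B^+$ and $G\gets[g+\rho,\max G]$.
>    - Otherwise set $T\gets T\cup B^+$, $B\gets B^-$ and $G\gets[\min G,g-\rho]$.
> 4. Return $T$.

The returned set always satisfies $|T|\in R_D$. The main algorithm shares its samples among jobs, which can be paused and resumed.

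> **Algorithm 2: ScanRank$(\mathcal F,\delta,\gamma)$**
>
> 1. Set $\mathcal O=\varnothing$. This is the set of certified ranks.
> 2. While $\mathcal O$ contains no member of $\mathcal F$, perform a *round*:
>    - Choose a blocker $S$ disjoint from $\mathcal O$.
>    - For each run $I$ of $S$, visit the root. On visiting a cell $D$:
>      - if $R_D\cap I=\varnothing$, do nothing;
>      - if $R_D\subseteq I$, mark $\mathrm{Search}(D)$ active for this round;
>      - if $D$ straddles $I$, visit both children if $\mathrm{Split}(D)$ has finished, and otherwise mark $\mathrm{Split}(D)$ active for this round.
>    - Advance each active job by one *quantum*, or until it finishes. A quantum is $\lceil\ell\rceil$ samples for Split and $\lceil V_D\ell\rceil$ samples for $\mathrm{Search}(D)$.
>    - For each set $T$ returned, add $|T|$ to $\mathcal O$ and set $T_{|T|}=T$.
> 3. Return some $\kappa\in\mathcal F$ with $\kappa\subseteq\mathcal O$, together with $(T_k)_{k\in\kappa}$.

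## 6 Analysis

We state the results here and prove them in the Appendix.

### 6.1 PAC Guarantee

**Theorem 1.** *ScanRank is $\delta$-PAC for every constraint $\mathcal F$.*

### 6.2 Sample Complexity

**Theorem 2.** *For every constraint and every instance with $H^*<\infty$, with probability at least $1-\gamma$, ScanRank stops after*
$$\tau\le C\,H^*\log^3(H^*)\left[m\ell+(m^2w\,\ell^2\lambda)^{1/3}\right]$$
*samples.*

The factor multiplying $H^*$ has no separate dependence on the number of clusters or on the size of $\mathcal F$.

### 6.3 Lower Bound

**Theorem 3.** *For every constraint and every $\delta$-PAC algorithm, there is an instance with means in $[1/4,3/4]$ and $H^*\le K^C$ on which*
$$\mathbb P\left(\tau>c_0H^*\left[\ell+m\lambda+(w\,\ell^2\lambda)^{1/3}\right]\right)>\gamma .$$
*The same holds for adaptively chosen pairwise comparisons under the BTL model, with Borda scores as means.*

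On these instances $\log H^*=O(\log K)$. The two theorems combine as follows.

**Corollary 1 (cube-root law).** *Suppose $m=O(1)$. Up to a factor $O(\log^3H^*)$, the best guarantees proportional to $H^*$ that a $\delta$-PAC algorithm can give on all instances are*
$$H^*\,w^{1/3}\log\tfrac1\delta\qquad\text{with probability }1-\delta,$$
$$H^*\left(\log\tfrac1\delta+w^{1/3}\log^{2/3}\tfrac1\delta\right)\qquad\text{in expectation.}$$

### 6.4 Fragmented Constraints

For $\gamma=\delta$ and general $m$, the price lies between $m+w^{1/3}$ and $m^{2/3}w^{1/3}$. Both ends occur, so no formula in $m$ and $w$ alone can close this gap.

**Theorem 4.** *Let $\gamma=\delta$.*

*(i) If the blockers are pairwise disjoint, a $\delta$-PAC variant of ScanRank satisfies $\tau\le CH^*\log^3(H^*)(m+w^{1/3})\ell$ with probability at least $1-\delta$.*

*(ii) For all integers $q\ge4$ and $v\ge1$ there is a constraint with $m\asymp q$ and $w\asymp qv^3$ with the following property. For $\delta\le0.01$, every $\delta$-PAC algorithm has an instance with $H^*\le K^C$ on which*
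$$\mathbb P\left(\tau>c_0H^*m^{2/3}w^{1/3}\ell/\log^2K\right)>\delta .$$

Part (i) settles every two-cluster problem. It also settles every problem in which the boundaries are chosen independently from disjoint sets of ranks.

### 6.5 Remarks

- ScanRank run with the single admissible set $\kappa$ has $m=w=1$. So the oracle's cost is attainable on any one instance, up to logarithms. Theorem 3 shows that it is not attainable on all instances at once.
- For bounded $m$, the oracle's expected cost is uniformly attainable only when $\log(1/\delta)$ is at least of order $w$, up to logarithms. For bounds that hold with probability $1-\delta$, the factor $w^{1/3}$ persists as $\delta\to0$.
- ScanRank needs only a test of whether a set of ranks contains a member of $\mathcal F$. To find a blocker, greedily extend $\mathcal O$ to a maximal set that fails the test, and take its complement. This takes at most $K$ tests and is needed only when $\mathcal O$ changes.

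## 7 Examples

The table gives the price for guarantees that hold with probability $1-\delta$, up to logarithms. In the third and fourth rows the number of clusters $c$ is fixed.

| Constraint | $m$ | $w$ | Price |
|---|---|---|---|
| Each of a list of windows of $s$ ranks, possibly overlapping, contains a boundary | $1$ | $s$ | $s^{1/3}$ |
| Every cluster has at most $s<K$ items | $1$ | $s$ | $s^{1/3}$ |
| Any $c$ nonempty clusters | $\le c-1$ | $K-c+1$ | $K^{1/3}$ |
| $c$ clusters with sizes within $s$ of $K/c$ | $\le c^2$ | between $s$ and $c^2s$ | $s^{1/3}$ |
| One boundary in an arbitrary set $S$ with $r$ runs | $r$ | $\lvert S\rvert$ | $r+\lvert S\rvert^{1/3}$ |

In the first two rows the blockers are intervals of $s$ ranks. In the third they are the complements of the $(c-2)$-subsets of $[K-1]$. The fourth row is verified in Section 9.5. The second row describes the task of certifying the rank of every item to within $s$.

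## 8 Conclusion

Cluster boundaries can be tuned automatically under any constraint. For the usual constraints, the unavoidable price is the cube root of the freedom that the user allows.

Three questions remain open. The logarithmic factor in Theorem 2 is probably not optimal. For fragmented constraints with overlapping blockers, the price depends on more than $m$ and $w$, and we have no formula for it. Finally, we have not optimized constants or run experiments, so the practical performance of ScanRank is untested.

## 9 Appendix

In the upper bounds we regard all readings as generated in advance. They determine $(U_D,A_D)$ for every cell. Given the readings, we also generate the scan data for every pair $(D,i)$ in advance. The output and total cost of each job then do not depend on the schedule. We write $d(\cdot,\cdot)$ for the Bernoulli KL-divergence.

### 9.1 PAC Guarantee

**Lemma 1.** *An estimate $\hat x$ of a position $x$ from $N$ samples satisfies $\mathbb P(|\hat x-x|\ge s)\le2e^{-2Ns^2}$ and $\mathbb E(\hat x-x)^2\le1/N$.*

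*Proof.* If means $p,p'$ have positions $x,x'$, Jensen's inequality gives
$$d(p',p)\ge-2\log\left(\sqrt{pp'}+\sqrt{(1-p)(1-p')}\right)=-2\log\cos\tfrac{\pi(x-x')}2\ge2(x-x')^2 .$$
The Chernoff bound gives the first claim, and integrating the tail gives the second. ∎

Let $W$ be the event that $|\hat x_{a,j}-x_a|<2^{-j}$ for all $a$ and $j$. By Lemma 1,
$$\mathbb P(W^c)\le\sum_{j\ge1}2Ke^{-2(\ell+\log K+j)}\le\delta/2 .$$

**Lemma 2.** *On $W$ the following hold.*

*(i) The arms of $U_D$ lie strictly above $D$, and those outside $U_D\cup A_D$ lie strictly below $D$. The arms of $A_D$ lie within $2|D|$ of $D$.*

*(ii) If $\theta\in D$, the number of arms strictly above $\theta$ belongs to $R_D$.*

*(iii) At each depth, a given arm belongs to $A_D$ for at most 6 cells, and at most 12 cells straddle a given interval of ranks.*

*Proof.* Part (i) follows from the splitting rule by induction on the depth, and it implies (ii).

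A point is within $2|D|$ of at most 6 cells of a given depth, which gives the first claim in (iii). If $D$ straddles $\{k_1,\dots,k_2\}$, then $R_D$ contains both $k-1$ and $k$ for some $k\in\{k_1,k_2+1\}$. Thus $|U_D|<k\le|U_D|+|A_D|$. By (i), $x_{(k)}$ is then within $2|D|$ of $D$. Each of the two values of $k$ accounts for at most 6 cells. ∎

#### Proof of Theorem 1

Work on $W$. During Bisect, the arms of $T$ lie strictly above $G$, and the arms outside $T\cup B$ lie strictly below $G$. This holds initially by Lemma 2. It is preserved because the arms of $B^-$ lie strictly below $g+\rho$ and those of $B^+$ lie strictly above $g-\rho$.

Each step at least halves $|B|$, so $B$ is empty at the end. Hence every returned set lies strictly above its complement. By Lemma 2 this is also true when $A_D=\varnothing$. Such sets are nested, so the output is correct on $W$. ∎

### 9.2 Sample Complexity

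The next two lemmas concern cells with $A_D\ne\varnothing$. They hold for any choice of $V_D\in[1,|A_D|]$ that is determined by the readings. Our choice qualifies because $\lambda\le\ell$. For $E\subseteq D$, define
$$\nu_D(E)=\sum_{a\in A_D}f_E(x_a).$$

**Lemma 3.** *There is an event $W'$ of probability at least $1-\gamma/2$ on which, for all cells $E\subseteq D$, the cell $E$ passes the test of $\mathrm{Search}(D)$ if $\nu_D(E)\le V_D$ and fails it if $\nu_D(E)\ge64V_D$.*

*Proof.* Condition on the readings and fix $E\subseteq D$, with $E$ of depth $i$. Let $y$ estimate $x_a$ from $4^i$ samples, and put $\zeta=|y-x_a|/|E|$. The triangle inequality gives
$$(1+\zeta)^{-2}\le f_E(y)/f_E(x_a)\le(1+\zeta)^2 .$$
Lemma 1 gives $\mathbb E\zeta^2\le1$, so $\mathbb E(1+\zeta)^2\le4$. By Jensen's inequality, $\mathbb E(1+\zeta)^{-2}\ge1/4$. The terms $f_E(y_s)$ are therefore independent, lie in $[0,1]$, and have mean between $\nu_D(E)/(4|A_D|)$ and $4\nu_D(E)/|A_D|$.

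Let $\mu=M_iV_D/|A_D|\ge\lambda+2i+2$. The test compares the sum of the terms with $8\mu$. The mean of the sum is at most $4\mu$ in the first case and at least $16\mu$ in the second. By the multiplicative Chernoff bounds, the test errs with probability at most $e^{-\mu}$.

There are $(i+1)2^i\le4^i$ pairs $(D,E)$ with $E$ of depth $i$. The total failure probability is at most $\gamma\sum_{i\ge0}4^ie^{-2i-2}\le\gamma/2$. ∎

**Lemma 4.** *On $W\cap W'$ the following hold for every $D$, with $V=V_D$.*

*(i) If $\theta\in D$ and $h=\sum_{a\in A_D}(x_a-\theta)^{-2}$ is finite, the scan ends at a depth $i$ with $4^i\le9h/V$.*

*(ii) If the scan ends at depth $i$, it costs $O(4^i(\lambda+i)|A_D|/V)$. Descend and Bisect together cost $O(4^iV^2\beta)$, where $\beta=\ell+\log K+i$.*

*Proof.* (i) Let $D$ have depth $j$. If $E\subseteq D$ contains $\theta$ and has depth $i$, then $|x_a-\theta|\le|E|+\operatorname{dist}(x_a,E)$. Hence $\nu_D(E)\le4^{-i}h$. So the scan ends no later than the first $i\ge j$ with $4^i\ge h/V$.

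If this $i$ exceeds $j$, then $4^i\le4h/V$. If it equals $j$, note that every arm of $A_D$ is within $3|D|$ of $\theta$. Then $h\ge|A_D|4^j/9\ge V4^j/9$.

(ii) The cost of the scan is $\sum_{i'=j}^iM_{i'}4^{i'}$, which has the stated order. The chosen cell $E$ satisfies $\nu_D(E)<64V$.

*Descend.* Suppose $a$ is undecided at the ancestor of $E$ of depth $i'\le i$. Then $|E|+\operatorname{dist}(x_a,E)\le4\cdot2^{-i'}$, so $4^{i'}\le16\cdot4^if_E(x_a)$. Summing a geometric series, the readings of $a$ cost $O(4^if_E(x_a)\beta)$. The total is $O(4^iV\beta)$.

*Bisect.* Every $a\in A_E$ has $f_E(x_a)\ge1/9$. Thus $|A_E|\le576V$ and $2^{u_0}=O(V)$. Step $u$ multiplies $|G|$ by $\frac12(1-2^{-u/4}/12)$, and $\sum_{u\ge1}2^{-u/4}/12<1/2$. So at the start of step $u$,
$$|B|<2^u,\qquad |G|\ge2^{u-u_0-i-1}.$$
The readings in this step have index $O(i+\log K)$. They cost
$$O(2^u\rho^{-2}\beta)=O(2^{-u/2}\,4^{u_0+i}\beta).$$
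Summing over $u$ gives $O(4^iV^2\beta)$. ∎

#### Proof of Theorem 2

Work on $W\cap W'$, which has probability at least $1-\gamma$. Let $\kappa^*$ attain $H^*$, and write $\Delta(a)=\Delta_{\kappa^*}(a)$ and $\Lambda=\log H^*$. Let $J$ be the least integer with $3\cdot2^{-J}<\min_a\Delta(a)$. Since $\Delta(a)^{-2}\le H^*$, we have $J=O(\Lambda)$.

Call a cell *relevant* if it has depth at most $J$ and contains $\theta_k$ for some $k\in\kappa^*$. There are at most $2K(J+1)$ relevant cells.

**Step 1: every round advances an unfinished job at a relevant cell.** The chosen blocker contains some $k\in\kappa^*$, in a run $I$. Follow a chain of cells containing $\theta_k$ from the root to depth $J$. Each has $k\in R_D$ by Lemma 2(ii). The last has $A_D=\varnothing$ by the choice of $J$, so there $R_D=\{k\}\subseteq I$.

Consider the first cell of the chain that is not a straddling cell with a finished Split. It is visited, and its Split or its Search is active. An active Split is unfinished by definition. An active Search is also unfinished, since a finished one has put an element of $R_D$ into $\mathcal O$, whereas $I\cap\mathcal O=\varnothing$.

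**Step 2: the number of rounds.** For a relevant cell $D$ of depth $j$, let
$$h_D=\sum_{a\in A_D}\Delta(a)^{-2}\le H^*.$$
Each $a\in A_D$ has $\Delta(a)\le3|D|$, so $|A_D|4^j\le9h_D$. Thus $\mathrm{Split}(D)$ costs $O(\Lambda h_D\ell)$.

For $\mathrm{Search}(D)$ with $A_D\neq\varnothing$, apply Lemma 4 with $\theta=\theta_k\in D$, for which $h\le h_D$. The scan ends at a depth $i=O(\Lambda)$, and the job costs
$$O\left(\Lambda h_D\left[\frac{|A_D|\lambda}{V_D^2}+V_D\ell\right]\right)=O(\Lambda h_DV_D\ell),$$
because $V_D^3\ge|A_D|\lambda/\ell$.

So each job at $D$ finishes within $O(1+\Lambda h_D)$ quanta. By Lemma 2(iii), the sum of $h_D$ over relevant cells is at most $6(J+1)H^*$. With Step 1, the number of rounds is
$$n=O(K\Lambda+\Lambda^2H^*)=O(\Lambda^2H^*).$$

**Step 3: the cost of a round.** A straddling cell has $A_D\ne\varnothing$, so at depth $j$ its Split needs at least $4^j$ quanta. Hence every visited cell has depth at most $1+\log_4n=O(\Lambda)$. By Lemma 2(iii), each run leads to at most 24 visited cells per depth.

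An active Search for the run $I$ has $|A_D|<|I|$. A round therefore costs at most
$$O(\Lambda)\sum_I\left[\ell+(|I|\ell^2\lambda)^{1/3}\right]\le O(\Lambda)\left[m\ell+(m^2w\ell^2\lambda)^{1/3}\right],$$
by Hölder's inequality. Multiplying by $n$ proves the theorem. ∎

### 9.3 Lower Bound

Let $L=20K^4$. To $z\in[0,L]^K$ associate the instance with positions $x_a=\frac13+\frac{z_a}{3L}$, whose means lie in $[1/4,3/4]$. Let $\tilde H_\kappa(z)$ and $\tilde H^*(z)$ denote the quantities (1) computed from $z$. Then $H^*=9L^2\tilde H^*(z)$.

Fix an algorithm, a reference vector $z^0$ and a horizon $t>0$. Put $\sigma=\tau/L^2$. Let $n_aL^2$ be the expected number of pulls of $a$ under $z^0$ among the first $\lfloor tL^2\rfloor$ samples, so that $\sum_an_a\le t$.

**Lemma 5.** *Let $u\le0.1$. Let $\mathcal A$ be an event determined by the first $\lfloor tL^2\rfloor$ samples and the algorithm's randomness. If $\mathbb P_{z^0}(\mathcal A)\ge\max(2u,1/20)$ and $\mathbb P_z(\mathcal A)\le u$, then*
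$$\sum_an_a(z_a-z_a^0)^2\ge c_1\log(1/u).$$

*Proof.* We use Lemma 1 of Kaufmann et al. (2016). It states that, for an event $\mathcal A$ determined at an almost surely finite stopping time, the numbers of pulls $\mathcal N_a$ up to that time satisfy
$$\sum_a\mathbb E_p[\mathcal N_a]\,d(p_a,p'_a)\ge d(\mathbb P_p(\mathcal A),\mathbb P_{p'}(\mathcal A)).$$
In our instances, $d(p_a,p_a')\le\frac{16}3(p_a-p_a')^2\le2(z_a-z^0_a)^2/L^2$. The ratio $d(\max(2u,1/20),u)/\log(1/u)$ is continuous and positive on $(0,0.1]$, and tends to $1/20$ as $u\to0$. It is therefore bounded below by a positive constant. ∎

**Lemma 6.** *Suppose $\mathbb P_{z^0}(\sigma>t)\ge1/2$. Let $Z$ be a random vector with finitely many values in $[0,L]^K$. Suppose that $\tilde H^*(Z)\le h$ always, and that $\mathbb E(Z_a-z_a^0)^2\le\xi$ for every $a$. If $t\xi<c_1\lambda$, then on the instance given by some value of $Z$,*
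$$\mathbb P\big(\tau>tH^*/(9h)\big)>\gamma .$$

*Proof.* Some value $z$ has $\sum_an_a(z_a-z_a^0)^2\le t\xi$. Lemma 5 with $\mathcal A=\{\sigma>t\}$ then forces $\mathbb P_z(\sigma>t)>\gamma$. Finally, $L^2\ge H^*/(9h)$. ∎

#### Proof of Theorem 3

**The reference instance.** Fix a blocker $S$. Set $z_K^0=10K^3$, and let $z_k^0-z_{k+1}^0$ equal $1$ for $k\in S$ and $10K^3$ otherwise. A run $I$ of $S$ corresponds to a *group* of $|I|+1$ arms with unit spacing.

Every perturbation below moves each arm by at most $2K^2$. It therefore stays in $[0,L]^K$, and the gaps at ranks outside $S$ remain at least $8K^3$. By (B2), every such $z$ satisfies
$$\tilde H^*(z)\le\tilde H_{\{k\}}(z)+K^{-4}\qquad\text{for all }k\in S. \tag{2}$$

We claim that
$$\mathbb P_{z^0}(\sigma>t)\ge1/2\qquad\text{for all }t<c_1\ell. \tag{3}$$
A correct output under $z^0$ includes $T_k=[k]$ for some $k\in S$. Define $z_a^\pm=z_a^0\pm(-1)^a$. That output is wrong under $z^+$ if $k$ is odd, and wrong under $z^-$ if $k$ is even.

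Suppose (3) fails. Then for one parity, the event that $\sigma\le t$ and the output includes such a set has probability at least $(1/2-\delta)/2\ge1/5$ under $z^0$. It has probability at most $\delta$ under the corresponding $z^\pm$. Lemma 5 gives $t\ge c_1\ell$, a contradiction.

Now apply Lemma 6 with $t=\frac{c_1}2\min(\ell,\lambda/\xi)$. Any perturbation with parameters $(h,\xi)$ yields an instance on which, with probability greater than $\gamma$,
$$\frac\tau{H^*}>\frac{c_1}{18h}\min\left(\ell,\frac\lambda\xi\right). \tag{4}$$
It suffices to obtain each of the three terms of the theorem separately. In every case $h\le13$, so $H^*\le K^C$.

**(a) The term $\ell$.** Take $Z=z^0$, so that $\xi=0$ and $\lambda/\xi=\infty$. For $k\in S$,
$$\tilde H_{\{k\}}(z^0)\le2\sum_{i\ge1}(i-\tfrac12)^{-2}=\pi^2 .$$
By (2) we may take $h=10$.

**(b) The term $m\lambda$.** Let $S$ have $m$ runs. Choose one of their groups uniformly, and then one of its $s$ arms uniformly. Raise that arm by $2K\sqrt s$. It now lies at least $K\sqrt s$ above the rest of its group, and the gap below it has a rank $k\in S$.

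The group contributes at most $4/K^2$ to $\tilde H_{\{k\}}$, and the other arms contribute at most $K^{-4}$. So we may take $h=5/K^2$. Each arm of the group is chosen with probability $1/(ms)$, so we may take $\xi=4K^2/m$. The right side of (4) is then of order $m\lambda$.

**(c) The term $(w\ell^2\lambda)^{1/3}$.** Let $|S|=w$. If $w\lambda\le\ell$, this term is at most $\ell$, and (a) applies. Otherwise put
$$v=\lceil(w\lambda/\ell)^{1/3}\rceil\le2(w\lambda/\ell)^{1/3}.$$
If $w<4vm$, the term is at most $4w\lambda/v^2\le16m\lambda$, and (b) applies.

In the remaining case, the groups contain at least $w/(2v)-m\ge w/(4v)$ disjoint blocks of $2v$ consecutive arms. Choose a block uniformly and *open a hole* in it. That is, move its upper $v$ arms to the position of its first arm, and its lower $v$ arms to the position of its last arm. The hole has a rank $k\in S$, and
$$\tilde H_{\{k\}}\le\frac{2v}{(v-\frac12)^2}+2\sum_{i\ge1}\frac1{(v-\frac12+i)^2}\le\frac{12}v. \tag{5}$$
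So we may take $h=13/v$.

An arm moves with probability at most $4v/w$, and by at most $v$. So we may take $\xi=4v^3/w\le32\lambda/\ell$. The right side of (4) is then of order $v\ell\ge(w\ell^2\lambda)^{1/3}$.

**Pairwise comparisons.** Use $b_a=z_a/(3L)$ as BTL parameters, so that $a$ beats $a'$ with probability $\psi(b_a-b_{a'})$, where $\psi$ is the logistic function. Changing the parameters by a vector $e$ gives this comparison a KL-divergence of at most
$$(e_a-e_{a'})^2/8\le(e_a^2+e_{a'}^2)/4 .$$
Lemma 5 therefore holds if each comparison counts as half a pull of each of its arms.

The Borda score of $a$ is $\big(\sum_{a'\in[K]}\psi(b_a-b_{a'})-\frac12\big)/(K-1)$, which lies in $[1/4,3/4]$. Since $\psi'\asymp1$ on $[-1/3,1/3]$, differences of scores, and hence of positions, are within constant factors of differences of parameters. Thus $H^*\asymp L^2\tilde H^*(z)$, and the proof goes through with a different $c_0$. ∎

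#### Proof of Corollary 1

The high-probability statement is Theorems 2 and 3 with $\gamma=\delta$. The lower bound in expectation is Theorem 3 with $\gamma=0.1$.

For the upper bound in expectation we use a standard interleaving. Run independent copies $i=1,2,\dots$ of ScanRank with parameters $(2^{-i}\delta,\,0.1)$. Give copy $i$ the time steps congruent to $2^{i-1}$ modulo $2^i$, and return the first output. The error probability is at most $\delta$.

Let $\bar\tau$ be the bound of Theorem 2 for $(\delta,0.1)$. Independently for each $i$, copy $i$ stops within $2i\bar\tau$ of its own samples with probability at least $0.9$. Hence
$$\mathbb E\tau\le\sum_{i\ge1}10^{1-i}\,2^i\cdot2i\bar\tau=O(\bar\tau).\qquad∎$$

### 9.4 Fragmented Constraints

#### Proof of Theorem 4(i)

Make three changes to ScanRank.

- For $A_D\ne\varnothing$, use $V_D=\min(w^{1/3},|A_D|^{1/2})$.
- Use quanta only for the scan part of Search. Give it the quantum $\lceil\ell|A_D|/V_D^2\rceil$, which is $O(\ell+\ell|A_D|/w^{2/3})$.
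- At the end of a round in which some scans ended, complete one of those searches immediately and abandon the others.

The proof of Theorem 1 is unchanged. Because the blockers are disjoint, $\mathrm{Search}(D)$ can be active only under the one blocker that contains $R_D$. After a completion, that blocker is never chosen again.

By Lemma 4, the scan at a relevant cell needs $O(1+\Lambda h_D)$ quanta. Steps 1 and 2 of the proof of Theorem 2 again give $n=O(\Lambda^2H^*)$ rounds. By Step 3, a round costs $O(\Lambda\ell(m+w^{1/3}))$, excluding completions.

Suppose that a completed search ended its scan at depth $i$ after $n'$ quanta. The scan used at least $4^i\ell|A_D|/V_D$ samples, so $4^iV_D=O(n')$ and $i=O(\Lambda)$. By Lemma 4(ii), the completion costs $O(\Lambda\ell w^{1/3}n')$. Different completions belong to different blockers, so their values of $n'$ sum to at most $n$. Adding the two costs proves the claim. ∎

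#### Proof of Theorem 4(ii)

**The constraint.** Let $r=\lceil\log_2(qv)\rceil$ and $M=2^r$. There exist sets $Q_1,\dots,Q_M\subseteq[q]$, each of size at most $r$, with two properties:

- every $X\subseteq[q]$ with $|X|\le q/2$ contains $Q_i$ for at most $q$ indices $i$;
- every $j\in[q]$ belongs to $Q_i$ for at most $6rM/q$ indices $i$.

To see this, form each $Q_i$ from $r$ independent uniform draws. Then $\mathbb P(Q_i\subseteq X)\le1/M$, so the first property fails with probability at most $2^q/q!\le2/3$. By the Chernoff bound, the second fails with probability at most $q\,2^{-6rM/q}\le q^{-5}$.

Divide the sorted order into $q$ groups of $2v^3$ arms and $M$ pairs, so that $K=2qv^3+2M$. Let the window $I_j$ consist of the $2v^3-1$ ranks inside group $j$, and let $k_i$ be the rank inside pair $i$. A set $\kappa$ is admissible in either of two cases:

- it meets more than $q/2$ windows;
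- for some $i$, it contains $k_i$ and meets $I_j$ for every $j\in Q_i$.

Let $S$ be a blocker, and let $X$ index the windows not contained in $S$. The complement of $S$ is not admissible, so $|X|\le q/2$ and
$$S\supseteq\bigcup_{j\notin X}I_j\ \cup\ \{k_i:Q_i\subseteq X\}.$$
The right side meets every admissible set, so equality holds by minimality. Hence $q/2\le m\le2q$ and $qv^3/2\le w\le2qv^3$. In particular, $m^{2/3}w^{1/3}\le2qv$.

**The reference instance.** Let $z^0$ have unit gaps inside the groups, zero gaps inside the pairs, and gaps $10K^3$ elsewhere, with $z^0_K=10K^3$. We claim that $\mathbb P_{z^0}(\sigma>t)\ge1/2$ for all $t<c_1q\ell/10$. Suppose not.

Perturb the arms of all pairs by $\pm\varepsilon(-1)^a$. An output that uses some $k_i$ is wrong for at least one of the two signs. Probabilities up to a fixed horizon are continuous in the means. Letting $\varepsilon\to0$, the event that $\sigma\le t$ and the output uses some $k_i$ has probability at most $2\delta$ under $z^0$.

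So with probability at least $1/2-3\delta\ge0.47$, we have $\sigma\le t$ and a correct output that meets more than $q/2$ windows. Call a window *light* if the $n_a$ in its group sum to at most $10t/q$. At most $q/10$ windows are not light, so such an output meets at least $0.4q$ light windows.

By averaging, there are a light window and a parity with the following property. With probability at least $0.47\cdot0.4/2>1/20$, we have $\sigma\le t$ and the output includes $T_k=[k]$ for a rank $k$ of that parity in that window. Perturbing this group alone by $\pm(-1)^a$, with the appropriate sign, makes such an output wrong. Lemma 5 gives $10t/q\ge c_1\ell$, a contradiction.

**The perturbation.** Choose $i\in[M]$ uniformly and raise one arm of pair $i$ by $\sqrt v$. For each $j\in Q_i$, open a hole in a uniformly chosen one of the $v^2$ blocks of $2v$ arms in group $j$. The holes together with $k_i$ form an admissible set. Each hole contributes at most $12/v$, as in (5), and $k_i$ contributes at most $9/v$. So we may take
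$$h=\frac{21r}v,\qquad \xi=\max\left(\frac{6r}q\cdot\frac1{v^2}\cdot v^2,\ \frac vM\right)=\frac{6r}q .$$
Apply Lemma 6 with $t=c_1q\ell/(12r)$. The ratio $t/(9h)$ has order $qv\ell/r^2$, and $r\le\log_2K$. ∎

### 9.5 Auxiliary Facts

**Chernoff information.** Let two means have positions $x,x'$ and Chernoff information $d^*$. The Chernoff exponent is concave and nonnegative on $[0,1]$. Its maximum $d^*$ therefore lies between its value at $1/2$ and twice that value. That value is $-\log\cos\frac{\pi(x-x')}2$, so $1+1/d^*\asymp(x-x')^{-2}$.

Moreover, any point of a boundary gap is at most twice as far from an arm as the gap's midpoint is. Hence $H_\kappa\asymp K+\min_bH^*_{0,b}$, in the notation of Katariya et al. (2018).

**Nearly balanced clusters.** Let $c$ divide $K$, let $1\le s<K/c$ be an integer, and require $c$ clusters with sizes within $s$ of $K/c$.

The sets $\{iK/c+u:1\le i<c\}$, for $0\le u\le s$, are admissible and pairwise disjoint, so $w>s$. The $i$th boundary always lies within $s\min(i,c-i)$ of $iK/c$, so $w\le c^2s$.

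Now let $S$ be a blocker. Let $P_i$ be the set of ranks reachable from $0$ by $i$ clusters of admissible size, with all intermediate boundaries outside $S$. Define $P_i'$ in the same way, going backward from $K$ by $c-i$ clusters. By the definition of a blocker and (B2),
$$S=\bigcup_{i<c}(P_i\cap P_i').$$
Before restriction to $[K-1]$, $P_i$ is a union of intervals of $2s+1$ integers inside an interval of $2is+1$ integers. It therefore has at most $i$ runs. Likewise $P_i'$ has at most $c-i$ runs. Each intersection has at most $c$ runs, so $m\le c^2$.
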